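# FINDING A SMALL SUPERGROUP FOR AN INTEGER PROGRAM: THE COST OF CHOOSING THE MODULI

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell showed that the duality gap of a bounded integer program can be closed by attaching a modulus $\delta_i$ to each basic variable, which multiplies the order of Gomory's group by the index $\prod\delta_i$. This paper determines how hard it is to find good moduli when they exist. For a program of size $N$, trying all moduli of index at most $K$ takes time $N^{O(\log K)}$. Under the exponential time hypothesis this exponent has the right order, even if any improvement of the bound counts as success. A selection rule polynomial in $N$ and $K$ exists if and only if every problem with certificates of $O(\log^2)$ length is in P. For general abelian supergroups, a reduction from decoding and a theorem of Song show that it is NP-hard to tell an $m$-row program whose gap closes at index 2 from one whose bound does not move up to index $2^{m^{1-\varepsilon}}$. For coefficients at most $m$ in absolute value, the same holds with $2^{m^{1/2-\varepsilon}}$.

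---

The supergroup method of Bell [3] strengthens the Lagrangian bound of Fisher and Shapiro [11] by enlarging Gomory's group [13]. Bell and Shapiro [5] extended it to more general groups. The work per iteration grows with the order of the group, so a small one is wanted. Bell gave rules under which a small modulus excludes the current fractional solution [3, 4], and proved that large moduli close the gap. Neither result compares the group obtained with the smallest that would have served. If a small supergroup closes the gap, can a small supergroup be found?

For Bell's moduli, it is shown here that no rule is much better than enumeration, provided the exponential time hypothesis holds. For general supergroups, a polynomial rule must sometimes miss the best index by a nearly exponential factor, unless P = NP. Both statements hold for bounded programs with an optimal basis of determinant $\pm2$.

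The nearest earlier results concern cuts. Caprara and Fischetti [6] used decoding to show that finding a violated $\{0,\frac12\}$-cut is NP-hard, and their correspondence between cuts and codewords supplies the easy half of Section 5. Cornuéjols and Li [7] proved the hardness of recognizing an empty Chvátal closure. Such results leave open that a somewhat larger group succeeds where the cut was missed, and the task here is to exclude all such groups at once. The analogous question of finding short proofs has been studied for resolution [1, 2, 9] and cutting planes [14]. The use of monotone circuits follows [1], and the hashing in Lemma 4 adapts an idea of Marx [16]. No previous complexity bound for choosing a supergroup is known to the writer.

The first section fixes the notation.

## 1. The Supergroup Bound

Consider

$$z^*=\min\ cw,\qquad Aw=b,\qquad w\ge0\ \text{ integer},\tag{1}$$

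with integer data, $m$ independent rows and a dual feasible basis $B$. The *size* $N$ is the length of the data plus $|\det B|$, so that Gomory's group problem is solvable in time polynomial in $N$. Logarithms are to base 2.

For a lattice $\Gamma$ of finite index in $\mathbb Z^m$ put

$$X(\Gamma)=\{w\ge0\text{ integer}\mid Aw-b\in\Gamma\},$$

$$L(\Gamma)=\min\{cw\mid w\in\operatorname{conv}X(\Gamma),\ Aw=b\}.\tag{2}$$

This is the primal form of the Lagrangian bound for the group $\mathbb Z^m/\Gamma$. It lies between the L.P. value and $z^*$, and $\Gamma$ *closes the gap* if $L(\Gamma)=z^*$.

Gomory's group corresponds to $\Gamma=B\mathbb Z^m$. A lattice $\Gamma\subseteq B\mathbb Z^m$ defines a *supergroup*, also referred to as $\Gamma$, of *index* $|B\mathbb Z^m/\Gamma|$. The supergroup is *diagonal* if $\Gamma=B\Delta\mathbb Z^m$, where $\Delta$ is a diagonal matrix of positive integers $\delta_i$. Its index is then $\prod\delta_i$, and $L(\Gamma)$ is the bound $L^*$ of [3], apart from the constant removed in forming reduced costs.

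The following facts are standard.

**Lemma 1.** i) If $w\in\operatorname{conv}X(\Gamma)$ and $w'\ge w$, then $w'\in\operatorname{conv}X(\Gamma)$.

ii) The bound of a supergroup can be computed in time polynomial in $N$ and its index.

**Proof.** Adding $|\mathbb Z^m/\Gamma|$ to a coordinate preserves membership in $X(\Gamma)$, which gives i). For ii), form the network on $\mathbb Z^m/\Gamma$ with an arc from $g$ to $g+a_j$ for each node $g$ and column $a_j$. Send a unit flow from $0$ to the class of $b$, and let $w_j$ be the total flow on arcs of type $j$. The vectors so obtained form $\operatorname{conv}X(\Gamma)$, so (2) is a linear program of polynomial size. ||

For any $\Gamma'$, the supergroup $\Gamma'\cap B\mathbb Z^m$ has index at most $|\mathbb Z^m/\Gamma'|$ and bound at least $L(\Gamma')$. Thus if all supergroups of index at most $K$ fail, so do all groups of order at most $K$, including those built on other bases.

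## 2. The Construction

Let $M$ be an $r\times n$ zero-one matrix whose first $r$ columns form the identity, and let $t\in\{0,1\}^r$. Let $E$ be an integer matrix, $f$ an integer vector and $T$ a positive integer. The programs to be used are

$$
\begin{aligned}
\min\quad&\eta\\
&2\zeta+\theta+\eta=1\\
&My+(t+2T\mathbf 1)\theta-2x=0&&\text{(parity rows)}\\
&s+Ev-(f+T\mathbf 1)\theta=0&&\text{(side rows)}\\
&\zeta,\theta,\eta,v,x,s\ge0\ \text{ integer},
\end{aligned}\tag{3}
$$

where $y$ consists of the first $n$ components of $v$. Define

$$Q=\{v\ge0\mid Ev\le f\},\qquad Q^+=\{v\ge0\mid Ev\le f+T\mathbf 1\}.$$

The data will always satisfy two conditions: $v\ge0$ and $Ev\le0$ imply $v=0$, and no integer point of $Q^+$ has $My\equiv t\pmod 2$.

By the first condition the L.P. region is bounded. By the second no integer solution has $\theta=1$. Since $\eta=1$ with all other variables zero is feasible, $z^*=1$.

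Take $\zeta,y_1,\dots,y_r,s$ as the basic variables. The basic solution has $\zeta=\frac12$ and all else zero. It is primal and dual feasible, with value 0, and

$$B\mathbb Z^m=2\mathbb Z\oplus\mathbb Z^{m-1}.$$

Hence Gomory's group has order 2, and every bound lies between 0 and 1.

For a subspace $W$ of row vectors in $\mathbb F_2^r$ let

$$Y(W)=\{y\in\{0,1\}^n\mid \omega(My+t)\equiv0\ (\mathrm{mod}\ 2)\text{ for all }\omega\in W\},$$

$$U(W)=\operatorname{conv}Y(W)+\mathbb R^n_+ .$$

Let $\Gamma_W$ consist of the vectors of $B\mathbb Z^m$ whose part in the parity rows is orthogonal to $W$ modulo 2. It has index $2^{\dim W}$. The next theorem reduces the study of all supergroups of index at most $T$ to that of such subspaces.

**Theorem 2.** i) If no $v\in Q^+$ has $y\in U(W)$, then $L(\Gamma_W)=1$.

ii) For every supergroup $\Gamma$ of index $\kappa\le T$ there is a subspace $W$, with $2^{\dim W}\le\kappa$, such that $L(\Gamma)=0$ whenever some $v\in Q$ has $y\in U(W)$.

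**Proof.** i) Take a convex combination of points of $X(\Gamma_W)$ which satisfies the equations, and denote its coordinates by bars. Each of the points has $\theta+\eta$ odd. Those with $\eta=0$ therefore have $\theta$ odd, so that $y\bmod 2\in Y(W)$ and $y\in U(W)$. Let $\lambda$ be their total weight. Then $\bar\theta\ge\lambda$ and $\bar\eta\ge1-\lambda$, and the first equation forces $\bar\theta=\lambda$.

If $\lambda>0$, then $\bar v/\lambda\in Q^+$ and $\bar y/\lambda\in U(W)$, contrary to assumption. Hence $\lambda=0$ and $\bar\eta=1$.

ii) Let $H=B\mathbb Z^m/\Gamma$. Let $g_i\in H$ be the class of the unit vector of parity row $i$, and let $H_0$ be the subgroup generated by $g_1,\dots,g_r$. The map

$$\psi:\mathbb F_2^r\to H_0/2H_0,\qquad \psi(a)=\sum a_ig_i,$$

is linear. Take $W=(\ker\psi)^\perp$, so that $2^{\dim W}=|H_0/2H_0|\le\kappa$.

If $y\in Y(W)$, then $\psi(My+t)=0$. Hence there are integers $0\le x_i<\kappa$ with

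$$\sum_i(My+t+2T\mathbf 1)_i\,g_i=2\sum_ix_ig_i .$$

Set $\theta=1$, and set $\zeta$, $\eta$ and the remaining components of $v$ to zero. Choose the components of $s$ between $0$ and $\kappa-1$ so that the side rows hold modulo $\kappa$. Since $\kappa H=0$, this extends $y$ to a point of $X(\Gamma)$.

Now suppose $\bar v\in Q$ and $\bar y\in U(W)$. Complete $\bar v$ to a solution of the equations with $\bar\theta=1$ and $\bar\zeta=\bar\eta=0$. Then

$$\bar x=T\mathbf 1+\tfrac12(M\bar y+t)\ge T\mathbf 1,\qquad \bar s=T\mathbf 1+f-E\bar v\ge T\mathbf 1 .$$

This solution dominates a convex combination of the points just constructed. By Lemma 1 it lies in $\operatorname{conv}X(\Gamma)$, and its cost is 0. ||

A *monotone circuit* $\Phi$ is built from two-input AND and OR gates, without constants. Let $\mu(\Phi)\ge1$ be the least number of ones in an input which it accepts.

**Theorem 3.** From a monotone circuit $\Phi$ one can construct in polynomial time a program (3) for which

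i) some diagonal supergroup of index $2^{\mu(\Phi)}$ has $L=1$,

ii) every supergroup of smaller index, diagonal or not, has $L=0$.

**Proof.** Let $\Phi$ have $n$ inputs and $h$ gates. Take $M=I$, $t=\mathbf 1$ and $T=2^n$. The vector $v$ has a component for each input and each gate. Write down the inequalities

$$
\begin{aligned}
v_a+v_b-v_j&\le1&&\text{if }j=a\text{ AND }b,\\
v_a-v_j\le0,\quad v_b-v_j&\le0&&\text{if }j=a\text{ OR }b,\\
v_j&\le1&&\text{for all }j,\\
v_{\rm out}&\le0,
\end{aligned}
$$

and multiply them by $2^{h+1}T$ to obtain $Ev\le f$. In $Q^+$ each displayed inequality is relaxed by $\tau=2^{-h-1}$.

Suppose that $\Phi$ accepts the set $S$ of inputs, and that $v\in Q^+$ has $y_j\ge1$ for all $j\in S$. Number the gates in order of evaluation. If the $i$th gate is true on $S$, its variable is at least $1-(2^i-1)\tau$. This follows by induction, since $2(2^{i-1}-1)+1=2^i-1$. In particular

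$$v_{\rm out}\ge1-(2^h-1)\tau>\tau,$$

a contradiction. No such $v$ exists.

Taking $S$ to be the set of all inputs verifies the second condition on the data, and the first is clear. Next take $S$ of size $\mu(\Phi)$, and let $W$ be spanned by the unit vectors indexed by $S$. Theorem 2 i) gives $L(\Gamma_W)=1$. The lattice $\Gamma_W$ is diagonal, with modulus 2 on $y_j$ for $j\in S$ and modulus 1 elsewhere. This proves i).

If $\Gamma$ has index less than $2^{\mu(\Phi)}\le T$, the subspace $W$ of Theorem 2 ii) has dimension less than $\mu(\Phi)$. The congruences defining $Y(W)$ are consistent and have rank $\dim W$, so they have a solution $y$ with fewer than $\mu(\Phi)$ ones. The circuit rejects $y$. Hence the truth values of its inputs and gates form a point of $Q$, and $L(\Gamma)=0$. ||

**Corollary 3.1.** The program may be rewritten, in polynomial time, with all coefficients in $\{0,\pm1,\pm2\}$ and with properties i) and ii) preserved.

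**Proof.** For each variable $w_j$ with a large coefficient, introduce basic variables $w_j^{(i)}$ and rows $w_j^{(i)}=2w_j^{(i-1)}$, where $w_j^{(0)}=w_j$. Expand the coefficients in binary in terms of these. The determinant of the basis and the tableau rows of the old basic variables are unchanged, so i) persists.

Given a supergroup $\Gamma'$ of the new program, let $\Gamma$ consist of its vectors which vanish in the new rows. This is a supergroup of the old program, of no greater index. The linear map which gives the new variables their correct values sends $X(\Gamma)$ into $X(\Gamma')$ and preserves the equations. Hence $L(\Gamma')\le L(\Gamma)$, and ii) persists. ||

## 3. An Example

With $T=8$, consider

$$
\begin{aligned}
\min\ \eta\qquad\qquad 2\zeta+\theta+\eta&=1\\
y_1+y_4+y_5+17\theta-2x_1&=0\\
y_2+y_5+y_6+17\theta-2x_2&=0\\
y_3+y_4+y_6+17\theta-2x_3&=0\\
s_1+16(y_1+y_2+y_3)-8\theta&=0\\
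s_2+y_4+y_5+y_6-11\theta&=0 .
\end{aligned}
$$

Here $Q$ requires $y_1=y_2=y_3=0$ and $y_4+y_5+y_6\le3$, while points of $Q^+$ have $y_1+y_2+y_3\le\frac12$. Any two of the three congruences $My\equiv\mathbf 1$ can be met within $Q$. Their sum says that $y_1+y_2+y_3$ is odd.

Take a diagonal supergroup of index at most 8, with moduli $\delta_1,\delta_2,\delta_3$ on $y_1,y_2,y_3$. The subspace $W$ in the proof of Theorem 2 ii) is spanned by the unit vectors for which $\delta_i$ is even. (A modulus on $s_1$ alters each $g_i$ only by an element of odd order.) Theorem 2 gives the following values.

| Supergroup | Index | $L$ |
|---|---|---|
| $\delta=(1,1,1)$ | 1 | 0 |
| $\delta=(2,1,1)$ | 2 | 0 |
| $\delta=(2,2,1)$ | 4 | 0 |
| $\delta=(2,3,1)$ | 6 | 0 |
| $\delta=(4,2,1)$ | 8 | 0 |
| $\delta=(2,2,2)$ | 8 | 1 |
| $\Gamma_W$, $W=\{0,(1,1,1)\}$ | 2 | 1 |

The bound shows no progress until the last necessary modulus is in place. Also, the best supergroup is not diagonal. The two kinds will therefore be treated separately.

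## 4. Choosing the Moduli

An integer $\kappa\le K$ has at most $\log K$ prime factors, each of which may be given to one of $m$ rows. There are thus at most $Km^{\log K}$ diagonal supergroups of index at most $K$. By Lemma 1 the best can be found in time

$$m^{\log K}(NK)^{O(1)}.\tag{4}$$

To show that little can be saved, circuits with a wide gap in $\mu$ are needed. As in [16], hashing is used to isolate the ones of a sparse input. The hash lengths are allowed to vary between blocks, which keeps the circuit polynomial when the number of blocks is logarithmic.

**Lemma 4.** Let $V$ be a Boolean circuit with $k\ell$ inputs and let $C$ be a positive integer. In time polynomial in the size of $V$, $2^\ell$ and $(2C+2)^k$, one can construct a monotone circuit $\Phi$ such that $\mu(\Phi)\le k$ if $V$ is satisfiable, and $\mu(\Phi)>Ck$ otherwise.

**Proof.** Divide the inputs of $V$ into $k$ blocks of $\ell$ bits, and identify $\{0,1\}^\ell$ additively with the field $F$ of order $2^\ell$. By De Morgan's laws, write $V$ as a monotone circuit $V^+$ in its $2k\ell$ literals. The circuit $\Phi$ has an input $y_{i,a}$ for each block $i$ and each $a\in F$.

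Put $J=2k\log(2C+2)$. A *scheme* consists of a nonzero $u\in F$ and integers $0\le j_1,\dots,j_k\le\ell$ with $\sum j_i\le J$. For block $i$, it divides $F$ into $2^{j_i}$ cells according to the first $j_i$ bits of $ua$.

For each scheme and each choice of one cell per block, take a copy of $V^+$. Feed its literal "bit $p$ of block $i$ equals $\beta$" with the OR of those $y_{i,a}$ for which $a$ is in the chosen cell and has $p$th bit $\beta$. Take the OR of the copies over all choices of cells, and then the AND over all schemes. Finally, take the OR of the result with the AND of $Ck+1$ new inputs. This last step makes the function nonconstant, so the zeros arising from empty ORs can be eliminated.

There are at most $2^{\ell+J+k}$ schemes, each with at most $2^J$ choices of cells. The construction therefore takes the time stated.

If $(a_1,\dots,a_k)$ satisfies $V$, set the $k$ inputs $y_{i,a_i}$ to one. In every scheme the cells containing the $a_i$ give an accepting copy. Hence $\mu(\Phi)\le k$.

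Suppose that $V$ is unsatisfiable, and take an input with at most $Ck$ ones. Let $S_i=\{a\mid y_{i,a}=1\}$ and $n_i=|S_i|$. Choose $u\ne0$ uniformly, and let $j_i\le\ell$ be the least number of leading bits of $ua$ which distinguishes the members of $S_i$. For $a\ne a'$ the product $u(a-a')$ is a uniform nonzero element, so

$$\Pr(j_i>j)\le\binom{n_i}{2}2^{-j}\le 2^{\,j_0-j},\qquad j_0=\lfloor2\log(1+n_i)\rfloor .$$

Summing over $j\ge0$, with the bound 1 for $j<j_0$, shows that $j_i$ has expectation at most $j_0+2$. By concavity of the logarithm, $\sum j_i$ has expectation at most

$$2k+2k\log(1+C)=J.$$

There is consequently a scheme in which each cell of block $i$ holds at most one member of $S_i$, for every $i$.

For this scheme, the literals fed to any copy of $V^+$ are dominated by those of a single assignment to $V$. Every copy rejects. The AND of the new inputs is also false, and so $\Phi$ rejects. ||

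Let $\beta_2\mathrm P$ be the class of languages whose members of length $\nu$ have certificates of $O(\log^2\nu)$ bits, checkable in polynomial time [10].

**Theorem 5.** For each fixed positive integer $C$ the following are equivalent.

i) $\mathrm P=\beta_2\mathrm P$.

ii) A diagonal supergroup with the largest bound among those of index at most $K$ can be found in time polynomial in $N$ and $K$.

iii) There is an algorithm, polynomial in $N$ and $K$, with the following property. Whenever $L(B\mathbb Z^m)<z^*$ and a diagonal supergroup of index at most $K$ closes the gap, it finds a supergroup $\Gamma$, not necessarily diagonal, of index at most $K^C$ with $L(\Gamma)>L(B\mathbb Z^m)$.

**Proof.** Assume i). A vector $\delta$ of index at most $K$ has at most $\log K$ entries other than 1, so it is described by $O(\log^2(N+K))$ bits. Consider the question whether some such description, beginning with a given string, yields a bound at least a given rational number. With the input padded to length at least $N+K$, this question is in $\beta_2\mathrm P$ by Lemma 1. Each bound is either $+\infty$ or a rational of polynomial length. Bisection therefore isolates the largest bound, after which the description can be fixed one bit at a time. This proves ii), and ii) clearly implies iii).

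Assume iii), and take a language in $\beta_2\mathrm P$. Membership of a word of length $\nu$ is equivalent to the satisfiability of a circuit $V$, constructible in polynomial time, with $k\ell$ inputs, where $k=\ell=O(\log\nu)$. Lemma 4 and Theorem 3 turn $V$ into a program in time polynomial in $\nu$. It has $L(B\mathbb Z^m)=0$.

Put $K=2^k$, run the algorithm for its allotted time, and test whether the output is a supergroup of index at most $K^C$ with positive bound. The test is polynomial by Lemma 1. If $V$ is satisfiable it succeeds. Otherwise $K^C<2^{\mu(\Phi)}$ and no such supergroup exists. Hence the language is in P. ||

The exponential time hypothesis [15] asserts that, for some $c_0>0$, no algorithm solves 3-SAT with $\nu$ variables in time $O(2^{c_0\nu})$.

**Theorem 6.** Assume the exponential time hypothesis. There is an $\alpha>0$ such that, for every sufficiently large fixed $k$, no algorithm with running time $O(N^{\alpha k})$ distinguishes between programs (3) for which

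a) a diagonal supergroup of index at most $2^k$ closes the gap,

b) every supergroup of index at most $N^{\alpha k}$ leaves the bound at the L.P. value.

**Proof.** Given a formula with $\nu$ variables and no repeated clauses, apply Lemma 4 with $\ell=C=\lceil\nu/k\rceil$, and then Theorem 3. For fixed $k$ and large $\nu$, both $(2C+2)^k$ and the size of the formula are at most $2^\ell$. Thus $N$ and the time taken are at most $2^{a\ell}$, where $a$ is an absolute constant. Put

$$\alpha=\min\{1,c_0/2\}/a .$$

A satisfiable formula gives case a). An unsatisfiable one has $2^{\mu(\Phi)}>2^{k\ell}\ge N^{\alpha k}$, and gives case b). The supposed algorithm would solve 3-SAT in time $O(2^{a\ell}+2^{c_0k\ell/2})$. For $k\ge2a/c_0$ this is $O(2^{c_0\nu/2})$, a contradiction. ||

For fixed $K=2^k$ the enumeration (4) takes time $N^{k+O(1)}$, so its exponent is optimal up to a constant factor. By Corollary 3.1, the lower bounds in Theorems 5 and 6 also hold for programs with coefficients in $\{0,\pm1,\pm2\}$.

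## 5. General Supergroups

There are already $2^m-1$ supergroups of index 2, and enumeration is no longer attractive. The choice among them will be related to the nearest codeword problem.

Take a binary linear code of length $n$ and a target word outside it. Stack a basis of the code and the target to form $M$, and let $t$ be the unit vector marking the target. After row operations modulo 2 on $(M,t)$ and a permutation of the columns, $M$ begins with an identity matrix and $t\ne0$. The distance from the target to the code is

$$d^*=\min\{\text{number of ones in }\omega M\mid \omega\in\mathbb F_2^r,\ \omega t=1\}.$$

The following theorem of Song is used; see Gao [12, Theorem 1.1]. *For each fixed $0<\varepsilon<1$ it is NP-hard, under deterministic reductions, given a binary code, a target and a positive integer $d$, to distinguish $d^*\le d$ from $d^*>n^{1-\varepsilon}d$.* It may be assumed that $d\le n$.

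**Lemma 7.** Suppose that $\dim W\le\rho$, that $R\subseteq\{1,\dots,n\}$, and that $|R|+(q-1)\rho<d^*$. Then $Y(W)$ contains vectors $y^1,\dots,y^q$ whose supports are pairwise disjoint, avoid $R$, and have at most $\rho$ elements each.

**Proof.** Choose the vectors in turn. Let $R'$ be the union of $R$ and the supports already chosen, so that $|R'|<d^*$. The congruences defining $Y(W)$ have a solution vanishing on $R'$. Otherwise some $\omega\in W$ would have $\omega t=1$ with $\omega M$ supported in $R'$, contrary to the definition of $d^*$. A basic solution has at most $\rho$ ones. ||

**Theorem 8.** For each fixed $0<\varepsilon<1$ it is NP-hard to distinguish between programs (3) with $m$ rows for which

a) a supergroup of index 2 closes the gap,

b) every supergroup of index at most $2^{m^{1-\varepsilon}}$ leaves the bound at the L.P. value.

**Proof.** Take $v=y$, $q=2d+2$, $T=2^n$, $E=qTI$ and $f=T\mathbf 1$. Then

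$$Q=[0,1/q]^n,\qquad Q^+=[0,1/(d+1)]^n .$$

The only integer point of $Q^+$ is 0 and $t\ne0$, so the conditions of Section 2 hold.

If $d^*\le d$, let $\omega$ attain $d^*$ and put $W=\{0,\omega\}$. The sum of the $y_j$ over the support of $\omega M$ is at least 1 on $U(W)$, and at most $d/(d+1)$ on $Q^+$. Theorem 2 i) gives a).

Suppose that $d^*>\gamma d$, and let $\Gamma$ have index at most $2^{\gamma/3}$. This is at most $T$, since $\gamma<n$. The subspace $W$ of Theorem 2 ii) satisfies

$$(q-1)\dim W\le3d\cdot\gamma/3<d^* .$$

Apply Lemma 7 with $R$ empty. The average of the $q$ vectors lies in $Q\cap U(W)$, so $L(\Gamma)=0$.

Finally take $\gamma=n^{1-\varepsilon/2}$. As $m\le2n+1$, one has $\gamma/3\ge m^{1-\varepsilon}$ for large $n$. ||

**Corollary 8.1.** A supergroup with the largest bound among all those of index at most $K$ can be found in time polynomial in $N$ and $K$ if and only if P = NP.

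**Proof.** Necessity follows from the theorem and Lemma 1, with $K=2$. For sufficiency, describe $\Gamma$ by its Hermite normal form relative to $B$ and search as in Theorem 5. ||

So far the side rows have had so much slack that a small group cannot make use of them. It might be suspected that the difficulty is only one of scaling. The last theorem shows otherwise. A small group can now enforce any one side row, and the proof shows that it cannot enforce enough of them together.

**Theorem 9.** For each fixed $0<\varepsilon<\frac12$, Theorem 8 holds for programs whose coefficients are at most $m$ in absolute value, with $2^{m^{1/2-\varepsilon}}$ in place of $2^{m^{1-\varepsilon}}$.

**Proof.** Take $v=y$, $q=d+1$, $T=r$, $E=qI$ and $f=(1-r)\mathbf 1$. The side rows become

$$s_j+qy_j=\theta,\qquad j=1,\dots,n,$$

and no coefficient exceeds $m=1+r+n$ in absolute value. The set $Q^+$ is the same as in Theorem 8, so $d^*\le d$ again gives a).

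Suppose that $d^*>\gamma d$, and let $\Gamma$ have index $\kappa\le2^{\sqrt{\gamma/10}}$. It will be shown that $L(\Gamma)=0$. The theorem then follows on taking $\gamma=n^{1-\varepsilon}$.

Put $\rho=\lfloor\log\kappa\rfloor$. Call a set of parity or side rows *dissociated* if the classes of their unit vectors in $B\mathbb Z^m/\Gamma$ have distinct subset sums (see [17]). Such a set has at most $\rho$ members. If $D$ is a maximal dissociated subset of some collection of rows and $j$ is another row of that collection, then two subsets of $D\cup\{j\}$ have the same sum, and exactly one of them contains $j$. Thus $\Gamma$ contains a vector

$$e_j+(\text{a vector with entries }0,\pm1\text{ supported in }D).\tag{5}$$

*The parity rows.* Choose a maximal dissociated set $D$ of parity rows, and a vector $\pi^i$ of the form (5) for each other parity row $i$. These vectors are independent modulo 2. Their orthogonal complement $W$ in $\mathbb F_2^r$ therefore has dimension $|D|\le\rho$.

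If $y\in Y(W)$, then $My+t$ is congruent modulo 2 to a sum $\xi$ of distinct vectors $\pi^i$. The vector $\xi$ lies in $\Gamma$, and its entries are at most $r$ in absolute value. Hence both vectors

$$x^\pm=\tfrac12(My+t+2r\mathbf 1\mp\xi)\tag{6}$$

are nonnegative and integral. With $\theta=1$ they leave the errors $\pm\xi$ in the parity rows.

*The side rows.* Identify side row $j$ with the coordinate $y_j$. Choose sets $D_1,\dots,D_{4q\rho}$ in succession, each a maximal dissociated subset of the side rows not yet used, and let $R$ be their union. For every $j\notin R$ and every $l$, there is a vector $\pi^{j,l}\in\Gamma$ of the form (5) with $D=D_l$. Moreover

$$|R|+(q-1)\rho\le5q\rho^2\le10d\rho^2\le\gamma d<d^* .$$

Lemma 7 supplies $y^1,\dots,y^q\in Y(W)$ with disjoint supports $S_1,\dots,S_q$, each of size at most $\rho$ and avoiding $R$.

Form a directed multigraph on $\{1,\dots,q\}$, with an arc labelled $j$ from $a$ to $b$ for every $j\in S_a$ and $b\ne a$. At most $2(q-1)\rho$ arcs meet any node. The arcs can therefore be coloured greedily with $4q\rho$ colours so that arcs sharing a node have different colours. Attach the vector $\pi^{j,l}$ to an arc with label $j$ and colour $l$. Let $\chi^a$ be the sum of the vectors on arcs leaving $a$, minus the sum of those on arcs entering $a$. Then

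$$\chi^a\in\Gamma,\qquad\sum_a\chi^a=0 .$$

The entries of $\chi^a$ are $q-1$ on $S_a$ and $-1$ on the other supports. On $D_l$ they are $0$ or $\pm1$, since at most one arc at $a$ has colour $l$. All other entries vanish. It follows that

$$s^a=\mathbf 1-qy^a+\chi^a\ge0 .$$

Now take the $2q$ points with $\theta=1$, $\zeta=\eta=0$, $y=y^a$, $s=s^a$ and $x=x^\pm$ as in (6). Their errors are $\pm\xi^a$ in the parity rows, where $\xi^a$ corresponds to $y^a$, and $\chi^a$ in the side rows. They therefore lie in $X(\Gamma)$. The errors sum to zero, so the average of the points satisfies every equation and has cost 0. Thus $L(\Gamma)=0$. ||

## 6. Summary

The existence of a small supergroup which closes the gap does not make one easy to find. For Bell's moduli, polynomial selection is equivalent to $\mathrm P=\beta_2\mathrm P$, and under the exponential time hypothesis enumeration has the best possible exponent up to a constant factor. For general supergroups, polynomial selection is equivalent to P = NP. In both cases the difficulty remains when a much larger group is allowed and any improvement of the bound is accepted.

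These are worst-case statements about choosing the group. The programs constructed have a known optimal value, so nothing is claimed about solving them by other means. For a result of that kind on polytopes of Chvátal rank one, see Del Pia [8]. Two questions are left open: whether the results of Section 4 hold when the variables take only polynomially bounded values, and whether the exponent $\frac12$ in Theorem 9 can be raised.
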